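# Mode Finding on Randomly Projected Data: $\log^2 n$ Dimensions Are Necessary and Nearly Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the dimension of $n$ data points can be reduced without losing the mode of their kernel density estimate. The method under study has two steps: a mode is computed on randomly projected data, and it is sent back to the original space by a kernel-weighted average. For relative error $\varepsilon$, the best known guarantee requires dimension $\varepsilon^{-2}\log n\,\log^2(n/\varepsilon)$. We show that dimension $O(\varepsilon^{-2}\log^2 n\,(\log\log n)^2)$ is enough for a class of kernels that includes the Gaussian, Laplace, logistic and sigmoid kernels. Moreover, for these four kernels, every procedure based on linear measurements of the data needs $\Omega(\varepsilon^{-2}\log^2 n)$ of them, even if they are chosen adaptively. The common bandwidth is essential: when each point has its own bandwidth, the optimal dimension for the modal value is of order exactly $\varepsilon^{-2}\log^3 n$.

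## 1 Introduction

In unsupervised learning, a distribution is often summarized by the place where its density is highest, called its *mode*. When only a sample is available, the density is replaced by a *kernel density estimate*, and the task is to maximize this estimate (Parzen, 1962).

The standard tool is the mean-shift iteration, studied for instance by Fukunaga and Hostetler (1975), Cheng (1995) and Comaniciu and Meer (2002). It is a local method and may miss the global maximum. Grid search and algebraic methods have global guarantees, but their cost is exponential in the dimension. This led Lee et al. (2021) to reduce the dimension first, with the random projection of Johnson and Lindenstrauss (1984). They treated the Gaussian kernel, and Luo et al. (2023) extended the result to many other kernels.

This study concerns the dimension that such a reduction needs. More precisely, given points $p_1,\dots,p_n\in\mathbb R^d$ with weights $\alpha_i>0$, consider

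$$f_P(x)=\sum_{i=1}^n\alpha_i\exp\big(-\psi(\|x-p_i\|^2)\big),\tag{1}$$

where $\psi(u)=u$ gives the Gaussian kernel. The two papers above show that, for the usual kernels of exponential type, projecting to dimension $O(\varepsilon^{-2}\log n\,\log^2(n/\varepsilon))$ preserves the maximum of (1) up to relative error $\varepsilon$. They also show that one mean-shift step recovers an approximate mode.

To our knowledge, this bound has not been improved, and no matching lower bound is known. The factor $\log^3 n$ enters the exponent of the resulting running time, and Luo et al. point out that polynomial time would require lowering it to $\log n$. The question is therefore which power of $\log n$ is correct.

The cube has a simple origin. The exponents that matter in (1) are as large as $\log n$, so preserving each term requires distortion $\varepsilon/\log n$. Preserving all pairwise distances to this accuracy does require dimension of order $\varepsilon^{-2}\log^3 n$, for fixed $\varepsilon$ (Larsen and Nelson, 2017). An improvement must let individual terms change by large factors and show that the changes cancel. The cancellation must also hold at the mode of the projected data, which depends on the projection.

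In this work, we show that the correct power is two. The upper bound rests on two facts about the weights that a near-mode gives to the data points. Their covariance has small operator norm, and a sample drawn from them has a short description, whatever the ambient dimension. The lower bound applies to every use of linear measurements, so neither a better matrix nor better processing of the projected data can reach $\log n$.

The rest of the paper is arranged as follows. Section 2 describes the method, and Section 3 states the results. Section 4 applies them to the usual kernels, and Section 5 concludes. All proofs are in Section 6.

## 2 The projection method

### 2.1 Notation

A function $\psi:[0,\infty)\to[0,\infty)$ is *admissible* if it is continuous, concave, differentiable on $(0,\infty)$, and increases from $\psi(0)=0$ to infinity. It is of *exponential type* if, in addition, there is $\beta>0$ such that

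$$\psi(Ku)\ge K^\beta\psi(u)\qquad\text{for all }K\ge1,\ u\ge0.$$

A common bandwidth can be absorbed in $\psi$.

A *data set* $P$ consists of at most $n$ weighted points. Its *modal value* is

$$V(P)=\log\max_x f_P(x).$$

For a matrix or scalar $B$, the data set $BP$ has points $Bp_i$ and the same weights. We assume $n\ge16$ and put $L=\log n$, so that $\log L\ge1$. We write $v^{\otimes2}=vv^\top$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 Random projection

Let $G$ be an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries. We may assume that the points are not all equal. Let $T$ be the convex hull of the unit vectors $(p_i-p_j)/\|p_i-p_j\|$ with $p_i\ne p_j$. Let $|\cdot|_T$ be the norm on the span of $T$ whose unit ball is $T$, so that $|p_i-p_j|_T\le\|p_i-p_j\|$.

We need the following known form of the Johnson–Lindenstrauss lemma (see Narayanan and Nelson, 2019).

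**Proposition 1.** *With probability at least $1-1/(3n)$, every $v$ in the span of $T$ satisfies*

$$\big|\|Gv\|-\|v\|\big|\le\gamma|v|_T,\qquad\gamma=C\sqrt{L/m}.$$

### 2.3 Mode finding on the projected data

The first step is to find, by any method, a point $z\in\mathbb R^m$ at which $f_{GP}$ is nearly maximal. The second step is the mean-shift lift of Lee et al. (2021) and Luo et al. (2023). Put

$$u_i=\|z-Gp_i\|^2,\qquad w_i=\frac{\alpha_ie^{-\psi(u_i)}}{f_{GP}(z)},\qquad t_i=\psi'(u_i),\tag{2}$$

and return

$$x(z)=\frac{\sum_iw_it_ip_i}{\sum_iw_it_i}.\tag{3}$$

Thus the original points are averaged with weights computed in the projected space. When $z$ equals some $Gp_i$, formula (3) is extended by continuity.

## 3 Theoretical performance

Our first result controls both the modal value and the lifted point.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $\psi$ be admissible, let $P$ be a data set, let $\varepsilon\in(0,1]$, and suppose that*

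$$m\ge C_0\,\frac{\log^2 n\,(\log\log n)^2}{\varepsilon^2}.$$

*Then, with probability at least $1-1/n$:*

*(a) $|V(GP)-V(P)|\le\varepsilon$;*

*(b) $f_P(x(z))\ge e^{-\varepsilon}f_{GP}(z)$ for every $z$ with $f_{GP}(z)\ge\frac12\max f_{GP}$.*

*For the Gaussian kernel, $m\ge C_0\,\varepsilon^{-2}\log^2 n\,\log\log n$ is enough.*

In particular, the lift of a projected mode attains at least $e^{-2\varepsilon}\max f_P$. The constant depends neither on the kernel nor on the bandwidth.

For the lower bound we allow much more general methods. A *procedure with $m$ measurements* knows everything about $P$ except the positions of its points. It chooses $m$ vectors in $\mathbb R^d$, one after another and possibly at random. After choosing $v$, it receives $\langle v,p_i\rangle$ for all $i$. Its computation is unrestricted. We call it *$\varepsilon$-accurate* if it solves one of the following two tasks on every data set, with probability at least $2/3$:

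- **Value:** return a number $\hat V$ with $|\hat V-V(P)|\le\varepsilon$.
- **Location:** return a probability vector $(\omega_i)$ with $\log f_P(\sum_i\omega_ip_i)\ge V(P)-\varepsilon$.

The method of Section 2.3 is such a procedure for both tasks.

**Theorem 2.** *Let $\psi$ be of exponential type. There are $c,n_0>0$, depending only on $\beta$, such that for $n\ge n_0$, $\varepsilon\in(0,1]$ and $d\ge81\varepsilon^{-2}\log^3 n$, every $\varepsilon$-accurate procedure uses*

$$m\ge c\,\frac{\log^2 n}{\varepsilon^2}$$

*measurements. This holds even when all weights equal one.*

Finally, suppose that each point has its own known bandwidth $h_i$, so that $\|x-p_i\|^2$ is replaced in (1) by $\|x-p_i\|^2/h_i^2$. In this case the cube is necessary.

**Theorem 3.** *Consider the Gaussian kernel with individual bandwidths, and let $\varepsilon\in(0,1]$. If $m\ge C\varepsilon^{-2}\log^3 n$, then $|V(GP)-V(P)|\le\varepsilon$ with probability at least $1-1/n$. Conversely, there are absolute constants $c,n_0>0$ such that for $n\ge n_0$ and $d\ge81\varepsilon^{-2}\log^3 n$, every $\varepsilon$-accurate procedure uses $m\ge c\,\varepsilon^{-2}\log^3 n$ measurements.*

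## 4 Examples

The table gives the number of measurements for the value task, up to constants, when $n$ and $d$ are large.

| Kernel | $\psi(u)$ | Necessary | Sufficient |
|---|---|---|---|
| Gaussian | $u$ | $\varepsilon^{-2}L^2$ | $\varepsilon^{-2}L^2\log L$ |
| Powered exponential, including Laplace | $u^\beta$, $0<\beta<1$ | $\varepsilon^{-2}L^2$ | $\varepsilon^{-2}L^2\log^2L$ |
| Logistic | $2\log\cosh(\sqrt u/2)$ | $\varepsilon^{-2}L^2$ | $\varepsilon^{-2}L^2\log^2L$ |
| Sigmoid | $\log\cosh\sqrt u$ | $\varepsilon^{-2}L^2$ | $\varepsilon^{-2}L^2\log^2L$ |
| Gaussian, individual bandwidths | $u$ | $\varepsilon^{-2}L^3$ | $\varepsilon^{-2}L^3$ |
| Cauchy, small $\varepsilon$ | $\log(1+u)$ | $\varepsilon^{-2}L$ | $\varepsilon^{-2}L$ |

For the logistic and sigmoid kernels, $\psi$ is concave because $\tanh(r)/r$ decreases. It is convex in $\sqrt u$, so it is of exponential type with $\beta=1/2$. The upper bound for the Cauchy kernel is due to Luo et al. (2023), and the matching lower bound is proved in Section 6.6.

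## 5 Conclusion

The number of linear measurements needed to find the mode of a kernel density estimate is $\varepsilon^{-2}(\log n)^{2+o(1)}$ for all kernels of exponential type. A Gaussian projection followed by one mean-shift step attains this bound. A gap remains between our upper and lower bounds: a factor $\log\log n$ for the Gaussian kernel, and its square for the others. The results concern the dimension only, and do not restrict algorithms with full access to the original points.

## 6 Proofs

### 6.1 Proof of Proposition 1

We use the matrix deviation inequality (Schechtman, 2006; Liaw et al., 2017). For a bounded set $T$ and $y\ge0$, with probability at least $1-2e^{-y^2}$,

$$\sup_{v\in T}\big|\|Gv\|-\|v\|\big|\le\frac C{\sqrt m}\Big(\mathbb E\sup_{v\in T}|\langle\xi,v\rangle|+y\sup_{v\in T}\|v\|\Big),$$

where $\xi$ is a standard Gaussian vector. Our set $T$ is the convex hull of at most $n^2$ unit vectors, so the expectation is at most $C\sqrt L$. Take $y^2=\log(6n)$ and use homogeneity. ∎

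### 6.2 A uniform bound for Gaussian weights

For a probability vector $w$ on the data points, let $\mu_w$ and $\Sigma_w$ be its mean and covariance. Put $A(w)=\sum_iw_i\log(\alpha_i/w_i)$. The Gibbs variational principle states that, for all real $c_i$,

$$\log\sum_i\alpha_ie^{-c_i}\ge A(w)-\sum_iw_ic_i,\tag{4}$$

with equality when $w_i$ is proportional to $\alpha_ie^{-c_i}$. For $a>0$, define

$$V_a=\log\max_y\sum_i\alpha_ie^{-a\|y-p_i\|^2},\qquad\Delta_a(w)=V_a-A(w)+a\operatorname{tr}\Sigma_w.$$

By (4), the deficit $\Delta_a(w)$ is nonnegative. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 1.** *Let $a>0$.*

*(i) Every $w$ satisfies $a\|\Sigma_w\|_{\rm op}\le2\Delta_a(w)+1$.*

*(ii) For each $N\ge1$, there is a probability measure $\nu$ on sequences of $N$ indices such that every $w$ satisfies*

$$\mathrm{KL}(w^{\otimes N}\|\nu)\le L+N\Delta_a(w)+a\operatorname{tr}\Sigma_w\,(1+\log N).$$

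*Proof.* (i) Let $v$ be a unit vector and let $\xi\sim\mathcal N(0,1/(2a))$. A Gaussian integral gives

$$\mathbb E\,e^{-a\|\mu_w+\xi v-p_i\|^2}=2^{-1/2}\exp\Big(-a\|\mu_w-p_i\|^2+\frac a2\langle v,p_i-\mu_w\rangle^2\Big).$$

After multiplication by $\alpha_i$ and summation over $i$, the left side is at most $e^{V_a}$. Applying (4) to the right side yields

$$V_a\ge A(w)-a\operatorname{tr}\Sigma_w+\frac a2v^\top\Sigma_wv-\frac12\log2,$$

which proves (i).

(ii) We use a predictive code in the sense of Dawid (1984) and Rissanen (1984). For $y\in\mathbb R^d$, let $\rho_y$ be the probability vector proportional to $\alpha_ie^{-a\|y-p_i\|^2}$. Its normalizing constant is at most $e^{V_a}$, so

$$\mathrm{KL}(w\|\rho_y)\le V_a-A(w)+a\sum_iw_i\|y-p_i\|^2=\Delta_a(w)+a\|y-\mu_w\|^2.$$

Under $\nu$, draw the first index uniformly. Draw index number $j+1$ from $\rho_{\bar p_j}$, where $\bar p_j$ is the average of the first $j$ selected points. Under $w^{\otimes N}$ one has $\mathbb E\|\bar p_j-\mu_w\|^2=\operatorname{tr}\Sigma_w/j$. The chain rule for $\mathrm{KL}$ gives the claim. ∎

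Put $W=I-G^\top G$. The next lemma bounds the variance lost in the projection, for all weight vectors at once. It uses the PAC-Bayesian change of measure (McAllester, 1999; Catoni, 2007), which Oliveira (2016) applied to lower tails of quadratic forms.

**Lemma 2.** *Fix $a,\lambda>0$. With probability at least $1-n^{-3}$, every $w$ whose support satisfies $a\|p_i-p_j\|^2\le16L$ obeys*

$$a\langle W,\Sigma_w\rangle\le CL\Big[\frac\lambda m\big(1+\Delta_a(w)\big)+\frac{\log L+\Delta_a(w)}\lambda\Big].$$

*Proof.* Let $S$ be a fixed positive semidefinite matrix with eigenvalues $\sigma_j$. Then $\langle W,S\rangle=\sum_j\sigma_j(1-\chi_j/m)$, where the $\chi_j$ are independent $\chi^2(m)$ variables. Since $\log(1+y)\ge y-y^2/2$ for $y\ge0$,

$$\log\mathbb E_Ge^{\lambda\langle W,S\rangle}=\sum_j\Big[\lambda\sigma_j-\frac m2\log\Big(1+\frac{2\lambda\sigma_j}m\Big)\Big]\le\frac{\lambda^2}m\|S\|_F^2.\tag{5}$$

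Let $k=\lceil L\rceil$. To a sequence of indices $i_1,\dots,i_{2k}$, attach the matrix

$$S=\frac a{2k}\sum_{j=1}^k(p_{i_{2j}}-p_{i_{2j-1}})^{\otimes2}.$$

Take $\nu$ from Lemma 1 with $N=2k$. It does not depend on $G$. By (5) and Markov's inequality, with probability at least $1-n^{-3}$,

$$\mathbb E_\nu\exp\Big(\lambda\langle W,S\rangle-\frac{\lambda^2}m\|S\|_F^2\Big)\le n^3.$$

Under $w^{\otimes2k}$, the mean of $S$ is $a\Sigma_w$. On the event above, the Gibbs principle therefore gives, for every $w$,

$$a\langle W,\Sigma_w\rangle\le\frac\lambda m\,\mathbb E_{w^{\otimes2k}}\|S\|_F^2+\frac{\mathrm{KL}(w^{\otimes2k}\|\nu)+3L}\lambda.\tag{6}$$

The assumption on the support implies $a\operatorname{tr}\Sigma_w\le8L$. It also implies that $S$ is an average of $k$ independent matrices of Frobenius norm at most $8L$. Hence, by Lemma 1(i),

$$\mathbb E\|S\|_F^2\le a^2\|\Sigma_w\|_{\rm op}\operatorname{tr}\Sigma_w+\frac{64L^2}k\le72L\big(1+\Delta_a(w)\big).$$

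By Lemma 1(ii), the divergence in (6) is at most $CL(\log L+\Delta_a(w))$. ∎

### 6.3 Splitting a kernel into Gaussian pieces

For each integer $s$ with $1\le s\le3L+1$, let

$$a_s=\sup_{u>0}\frac{\psi(u)-s}u\in(0,\infty).$$

These numbers depend only on $\psi$. Since $\psi(u)\le s+a_su$ for all $u\ge0$,

$$V_{a_s}\le V(P)+s.\tag{7}$$

Let $B$ be any matrix with $d$ columns; later it will be $I$ or $G$. Let $z$ be different from all the $Bp_i$, and suppose that

$$\log f_{BP}(z)\ge V(BP)-1,\qquad\log f_{BP}(z)\ge V(P)-2.\tag{8}$$

Define $u_i,w_i,t_i$ by (2), with $B$ in place of $G$. Inequality (4) and the concavity of $\psi$ give the usual mean-shift bound: for all $u_i'\ge0$,

$$\log\sum_i\alpha_ie^{-\psi(u_i')}\ge\log f_{BP}(z)-\sum_iw_it_i(u_i'-u_i).\tag{9}$$

The tangent to $\psi$ at $u_i$ has intercept $b_i=\psi(u_i)-t_iu_i\in[0,\psi(u_i)]$. We group the points by this intercept:

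$$I_s=\{i:\ \psi(u_i)\le3L,\ \ s-1\le b_i<s\}.$$

Put $r_i=t_i-a_s$ for $i\in I_s$, and $r_i=t_i$ when $\psi(u_i)>3L$. For each nonempty group, let $\pi_s=\sum_{i\in I_s}w_i$, and let $w^s$ be $w$ conditioned on $I_s$. Write $\mu_s$ and $\Sigma_s$ for the mean and covariance of $w^s$ in the original space, and set

$$\Delta_s=\Delta_{a_s}(w^s),\qquad D_s=\Delta_s+a_s\|B\mu_s-z\|^2.$$

Sums over $s$ run over the nonempty groups. Counting the ungrouped points as one more class, there are at most $3L+2$ classes. Hence

$$\sum_s\pi_s\log(1/\pi_s)\le\log(3L+2).\tag{10}$$

**Lemma 3.** *Under (8):*

*(i) $\sum_iw_it_iu_i\le L+1$;*

*(ii) $r_i\ge0$ for all $i$, and $\sum_iw_ir_iu_i\le2$;*

*(iii) $D_s\le3+\log(1/\pi_s)+a_s\langle I-B^\top B,\Sigma_s\rangle$.*

*Proof.* (i) Since $\alpha_i\le f_{BP}(Bp_i)\le e\,f_{BP}(z)$, we have $w_i\le e^{1-\psi(u_i)}$. Thus $t_iu_i\le\psi(u_i)\le1+\log(1/w_i)$. The entropy of $w$ is at most $L$, which gives (i).

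(ii) Let $i\in I_s$. For all $u$ we have $\psi(u)\le b_i+t_iu\le s+t_iu$, so $a_s\le t_i$. Also,

$$r_iu_i=\psi(u_i)-a_su_i-b_i\le s-b_i\le1.$$

Each ungrouped point satisfies $w_ir_iu_i\le\psi(u_i)e^{1-\psi(u_i)}\le3eLn^{-3}$. Together these points contribute at most one.

(iii) For $i\in I_s$ we have $\psi(u_i)=b_i+t_iu_i\ge s-1+a_su_i$. Hence

$$\begin{aligned}A(w^s)&=\log\big(\pi_sf_{BP}(z)\big)+\sum_iw_i^s\psi(u_i)\\&\ge\log\pi_s+V(P)+s-3+a_s\operatorname{tr}(B\Sigma_sB^\top)+a_s\|B\mu_s-z\|^2.\end{aligned}$$

Insert this bound and (7) in the definition of $\Delta_s$. ∎

### 6.4 Proof of Theorem 1

**Step 1: the modal value does not decrease by much.** Choose $y\in\mathbb R^d$, different from the data points, with $\log f_P(y)\ge V(P)-\varepsilon/2$. Apply Section 6.3 with $B=I$ and $z=y$. Consider the deterministic matrix

$$M=\sum_iw_it_i(p_i-y)^{\otimes2}=\sum_s\pi_sa_s\big[\Sigma_s+(\mu_s-y)^{\otimes2}\big]+\sum_iw_ir_i(p_i-y)^{\otimes2}.$$

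Lemma 3(i) gives $\operatorname{tr}M\le L+1$. Lemma 1(i), Lemma 3 and (10) give

$$\|M\|_{\rm op}\le\sum_s\pi_s(2D_s+1)+2\le C\log L.$$

Thus $\|M\|_F^2\le CL\log L$. By (9) with $u_i'=\|G(p_i-y)\|^2$,

$$\log f_{GP}(Gy)\ge\log f_P(y)+\langle W,M\rangle.$$

By Lemma 1 of Laurent and Massart (2000), with probability at least $1-e^{-v}$,

$$-\langle W,M\rangle\le2\|M\|_F\sqrt{v/m}+2\|M\|_{\rm op}\,v/m.$$

Take $v=\log(3n)$. For large $C_0$ the right side is at most $\varepsilon/2$. Hence, with probability at least $1-1/(3n)$,

$$V(GP)\ge V(P)-\varepsilon.\tag{11}$$

**Step 2: the good event.** Assume that (11) and Proposition 1 hold. Assume also that Lemma 2 holds with $\lambda=\sqrt m$ for each of the numbers $a_s$. The total failure probability is at most $2/(3n)+(3L+1)n^{-3}\le1/n$. The rest of the proof is deterministic. For large $C_0$ we have $\gamma\le1/8$, so

$$\|p_i-p_j\|^2\le\tfrac43\|Gp_i-Gp_j\|^2.\tag{12}$$

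Let $z$ be different from all the $Gp_i$, with $\log f_{GP}(z)\ge V(GP)-1$. By (11), condition (8) holds with $B=G$. From now on the notation of Section 6.3 refers to this choice. Put

$$x=x(z),\qquad\tau=\sum_iw_it_i,\qquad q(v)=\|v\|^2-\|Gv\|^2.$$

Since $Gx$ is the mean of the $Gp_i$ with weights $w_it_i$,

$$\sum_iw_it_iu_i=\sum_iw_it_i\|G(p_i-x)\|^2+\tau\|Gx-z\|^2.\tag{13}$$

Apply (9) with $u_i'=\|G(p_i-x)\|^2$. Together with (13) and (8), this gives

$$\tau\|Gx-z\|^2\le\log f_{GP}(Gx)-\log f_{GP}(z)\le1.\tag{14}$$

Apply (9) with $u_i'=\|p_i-x\|^2$. Together with (13), this gives

$$\log f_P(x)\ge\log f_{GP}(z)-\mathcal E,\qquad\mathcal E=\sum_iw_it_i\,q(p_i-x).\tag{15}$$

Let $e_s=a_s\langle W,\Sigma_s\rangle$. Centering each group at its mean gives $\mathcal E=\mathcal E_1+\mathcal E_2$, where

$$\mathcal E_1=\sum_s\pi_se_s,\qquad\mathcal E_2=\sum_s\pi_sa_s\,q(\mu_s-x)+\sum_iw_ir_i\,q(p_i-x).$$

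**Step 3: the error within the groups.** For $i\in I_s$ we have $a_su_i\le t_iu_i\le3L$. By the triangle inequality and (12), $a_s\|p_i-p_j\|^2\le16L$ for $i,j\in I_s$. Lemma 2 therefore applies to $w^s$ and gives

$$e_s\le\theta(\log L+D_s),\qquad\theta=CL/\sqrt m\le\tfrac12.$$

Lemma 3(iii) states that $D_s\le3+\log(1/\pi_s)+e_s$. Combining the two inequalities,

$$D_s\le6+\log L+2\log(1/\pi_s).$$

By (10), we obtain

$$\sum_s\pi_sD_s\le C\log L,\qquad\mathcal E_1\le\frac{CL\log L}{\sqrt m}.\tag{16}$$

**Step 4: the remaining error.** Write $\mathcal E_2=\sum_jc_jq(v_j)$, where $(c_j,v_j)$ runs over the pairs $(\pi_sa_s,\mu_s-x)$ and $(w_ir_i,p_i-x)$. The $c_j$ are nonnegative and sum to $\tau$. By (16), Lemma 3(ii) and (14),

$$\sum_jc_j\|Gv_j\|^2\le2\sum_s\pi_sa_s\|G\mu_s-z\|^2+2\sum_iw_ir_iu_i+2\tau\|Gx-z\|^2\le C\log L.$$

Next we use the convexity of $|\cdot|_T^2$ twice, first for the means $\mu_s$ and then for $x$. With (12), (13) and Lemma 3(i), this gives

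$$\begin{aligned}\sum_jc_j|v_j|_T^2&\le\sum_iw_it_i|p_i-x|_T^2\le\frac1\tau\sum_{i,i'}w_it_iw_{i'}t_{i'}\|p_i-p_{i'}\|^2\\&\le\frac83\sum_iw_it_i\|G(p_i-x)\|^2\le4L.\end{aligned}$$

Proposition 1 implies $q(v)\le2\gamma|v|_T\|Gv\|+\gamma^2|v|_T^2$. By the Cauchy–Schwarz inequality,

$$\mathcal E_2\le C\gamma\sqrt{L\log L}+4\gamma^2L\le CL\sqrt{\frac{\log L}m}+\frac{CL^2}m.$$

**Step 5: conclusion.** For large $C_0$, Steps 3 and 4 give $\mathcal E\le\varepsilon$. Then (15) proves (b) for every $z$ different from the $Gp_i$. The remaining $z$ follow by continuity, since $1/2>e^{-1}$. Applying (b) to a mode of $f_{GP}$ gives $V(P)\ge V(GP)-\varepsilon$. Together with (11), this proves (a).

For the Gaussian kernel all intercepts vanish, so there is a single group, and $\pi_1\ge1-en^{-2}\ge1/2$. Use Lemma 2 with $\lambda=\sqrt{m\log L}$ instead. It gives

$$e_1\le CL\sqrt{\log L/m}\,(1+D_1).$$

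If $m\ge C_0\varepsilon^{-2}L^2\log L$, Lemma 3(iii) then yields $D_1\le C$, so $\mathcal E_1\le CL\sqrt{\log L/m}$. The errors in Steps 1 and 4 are at most of the same order. ∎

### 6.5 A general lower bound

In this subsection individual bandwidths are allowed, and they are left unchanged by linear maps and translations. For a data set $Q$ with points $q_i$, let

$$g(\theta)=V(\sqrt\theta\,Q)=\max_y\log\sum_i\alpha_i\exp\big(-\psi(\theta\|y-q_i\|^2/h_i^2)\big),\qquad\theta\ge0.$$

Since $\psi$ is concave and increasing, $g$ is convex and nonincreasing. Its values lie between $\log\max_i\alpha_i$ and $\log\sum_i\alpha_i$. For $0\le\delta\le1$, convexity therefore gives

$$0\le g(\theta)-g((1+\delta)\theta)\le g((1-\delta)\theta)-g(\theta)\le\delta\log|Q|.\tag{17}$$

The next lemma hides one slightly contracted copy of $Q$ among many ordinary copies. We analyze it with the standard second moment method.

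**Lemma 4.** *Let $n$ exceed an absolute constant. Let $Q$ have at most $\sqrt n$ points in $\mathbb R^\ell$, with $\ell\le L$. Suppose that $g(1)-g(K)\ge\Lambda>0$ for some $K>1$. If $\varepsilon\le\min\{1,\Lambda/(12K)\}$ and $d\ge81\varepsilon^{-2}L^3$, then every $\varepsilon$-accurate procedure satisfies*

$$m\ge\frac{\Lambda^2L}{144K^2\ell\,\varepsilon^2}.$$

*Only the weights and bandwidths of $Q$ occur in the hard data sets.*

*Proof.* Put $\eta=6K\varepsilon/\Lambda\le1/2$. By convexity,

$$g(1-\eta)\ge g(1)+\eta\Lambda/K=g(1)+6\varepsilon.$$

Suppose that the claimed bound fails, so that $m\ell\eta^2<L/4$. Since $\Lambda\le L$, we also have $m\le d$.

*The data sets.* Let $N=\lfloor\sqrt n\rfloor$, and let $E_1,\dots,E_N$ be independent $d\times\ell$ matrices with independent $\mathcal N(0,1/d)$ entries. Fix a unit vector $v_0$ and a large number $R$. Under $\mathbb P_0$, the data set is the union of the clusters $E_jQ+jRv_0$, for $1\le j\le N$. Under $\mathbb P_j$, the matrix $E_j$ is replaced by $\sqrt{1-\eta}\,E_j$.

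The singular values of $E_j$ lie in $1\pm(\sqrt\ell+y)/\sqrt d$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek, 2001). Take $y=2\sqrt L$. Outside an event of probability $2/n$, all squared singular values of all the $E_j$ lie in $1\pm\varepsilon/L$. We call such a draw *regular*.

A mode of $\sqrt\theta E_jQ$ can be taken in the range of $E_j$. On a regular draw, (17) therefore gives

$$|V(\sqrt\theta E_jQ)-g(\theta)|\le\varepsilon.$$

Regular clusters have bounded size, and the kernel vanishes at infinity. We can thus choose $R$ so large that the uncontracted clusters together contribute at most $e^{g(1)+2\varepsilon}$ at every point. Hence, on regular draws,

$$V(P)\le g(1)+2\varepsilon\ \text{ under }\mathbb P_0,\qquad V(P)\ge g(1)+5\varepsilon\ \text{ under }\mathbb P_j.\tag{18}$$

*The observations.* By Gram–Schmidt, we may assume that the measurement vectors are orthonormal. For each measurement $v$, we reveal all the vectors $E_j^\top v$, including the contraction factor when it is present. These determine the answer to the measurement. By rotation invariance, their coordinates are independent centered Gaussian variables, conditionally on the past. The variance is $(1-\eta)/d$ in a contracted cluster and $1/d$ in the others.

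Let $Z_j$ be the likelihood ratio of the observations under $\mathbb P_j$ and $\mathbb P_0$. Under $\mathbb P_0$, the $Z_j$ are independent with mean one, and

$$\mathbb E_0Z_j^2=(1-\eta^2)^{-m\ell/2}\le e^{m\ell\eta^2}\le n^{1/4}.$$

Put $\zeta=(n^{1/4}/N)^{1/2}$, which tends to zero as $n\to\infty$.

*The value task.* The variance of $N^{-1}\sum_jZ_j$ is at most $\zeta^2$. So the laws of the observations under $\mathbb P_0$ and $N^{-1}\sum_j\mathbb P_j$ are within $\zeta$ in total variation. By (18), the event $\hat V>g(1)+3\varepsilon$ has probability at most $1/3+2/n$ under the first law, and at least $2/3-2/n$ under the second. This is impossible for large $n$.

*The location task.* Consider a regular draw from $\mathbb P_j$ on which the procedure succeeds. At the returned point $\sum_i\omega_ip_i$, cluster $j$ contributes at least $e^{g(1)+4\varepsilon}-e^{g(1)+2\varepsilon}$. The distance from this point to $jRv_0$ is thus bounded independently of $R$.

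Let $\hat J$ be the integer nearest to the $\omega$-average of the cluster labels. It is determined by the output, and for large $R$ it equals $j$ on such a draw. Hence $\mathbb P_j(\hat J=j)\ge2/3-2/n$ for every $j$. On the other hand, the Cauchy–Schwarz inequality gives

$$\frac1N\sum_j\mathbb P_j(\hat J=j)\le\frac1N\sum_j\sqrt{n^{1/4}\,\mathbb P_0(\hat J=j)}\le\zeta,$$

which is again a contradiction. ∎

### 6.6 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $\ell=\lfloor\frac12\log_2n\rfloor$. Let $Q=\{0,a\}^\ell$ with unit weights, where $a>0$ satisfies $\psi(a^2\ell)=\ell/10$. Evaluating at a vertex gives

$$g(1)\ge\ell\log2-\ell/10\ge0.59\,\ell.$$

Let $K=100\cdot7^{1/\beta}$, and fix $y\in\mathbb R^\ell$. Any two points of $\sqrt KQ$ within squared distance $Ka^2\ell/100$ of $y$ differ in at most $\ell/25$ coordinates. By the entropy bound on Hamming balls, there are at most $e^{0.17\ell}$ such points.

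Every other point has exponent at least $\psi(7^{1/\beta}a^2\ell)\ge0.7\ell$. These points contribute at most $2^\ell e^{-0.7\ell}\le1$ in total. Hence $g(K)\le0.17\ell+\log2$.

For $\ell\ge8$ we may take $\Lambda=\ell/3$, and for $n\ge n_0(\beta)$ we have $\Lambda\ge12K$. Lemma 4 then gives $m\ge\ell L/(1296K^2\varepsilon^2)$. ∎

**Proof of Theorem 3.** The upper bound follows the argument of Lee et al. (2021). If $m\ge C\varepsilon^{-2}L^3$, Proposition 1 shows that all squared pairwise distances are preserved within factors $1\pm\delta$, where $\delta=\varepsilon/L$.

By Kirszbraun's theorem, a $1$-Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same constant. Applying the extension to a mode shows that contracting a data set cannot decrease its modal value. Therefore

$$V(\sqrt{1+\delta}\,P)\le V(GP)\le V(\sqrt{1-\delta}\,P),$$

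and (17) gives $|V(GP)-V(P)|\le\varepsilon$.

For the lower bound, let $N=\lfloor\sqrt n\rfloor$ and $a=\frac14\log N$. Let $Q\subset\mathbb R$ consist of the points $4^i$, for $1\le i\le N$, with unit weights and $h_i^2=16^i/a$. Then

$$g(\theta)=\max_y\log\sum_{i=1}^N\exp\big(-\theta a(4^{-i}y-1)^2\big).$$

Taking $y=0$ gives $g(1)\ge\frac34\log N$. For any $y$, at most one index satisfies $|4^{-i}y-1|<1/2$, so $g(16)\le\log(1+Ne^{-4a})=\log2$. For large $n$, Lemma 4 applies with $\ell=1$, $K=16$ and $\Lambda=\frac12\log N$. It gives $m\ge c\,\varepsilon^{-2}L^3$. ∎

**The Cauchy kernel.** Let $Q=\{0,1/10\}\subset\mathbb R$ with unit weights, and let $K=40000$. Then $g(1)\ge\log(2/1.01)$ and $g(K)\le\log(1+1/101)$. Lemma 4 applies with $\ell=1$ and $\Lambda=1/2$. It gives $m\ge c\,\varepsilon^{-2}L$ for all $\varepsilon$ below an absolute constant. ∎
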